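\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\eps{\epsilon}
\newenvironment{pf}{\noindent{\sl Proof.}}{\hfill$\Box$\medskip}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{Entrainment without wave generation in unidirectional chains of smooth neural oscillators with brief pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a periodically forced unidirectional chain of type-I oscillators must carry a traveling wave far downstream once all its sites are entrained. We assume a one-humped $C^2$ phase response curve and a sufficiently brief unimodal $C^2$ pulse, emitted where that curve has negative slope. The answer is negative. At any fixed coupling strength, uniform forcing with a suitable period entrains every site, and makes the oscillators from the second on fire before or after their predecessors according to any prescribed binary sequence. When the coupling is proportional to the pulse width, the time shifts between neighbors obey, to leading order, a one-dimensional map given by the autocorrelation of the pulse. This map yields an explicit coupling threshold. Below it, and away from the ends of the locking range, all forcing signals of a given period that satisfy a slope bound generate the same wave, up to time translation. Above it, there is an interval of periods for which the unique globally stable wave is not robust to perturbations of the forcing. Hence the robustness that Fernandez and Mintchev expected of smooth chains does not hold in general.
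\end{abstract}

\section{Introduction}
Rhythmic activity often travels through neural tissue from one group of cells to the next. Feed-forward networks provide the simplest models of this process. They have been used to describe synfire activity in the cortex \cite{A82,DGA99}, and oscillator chains have a long history in the theory of central pattern generators \cite{KE86}. A basic issue is how much the activity deep in such a network depends on the details of the stimulus.

We examine this issue for the chain
\begin{equation}
\frac{d\theta_s}{dt}=1+\eps\Delta(\theta_s)\delta(\theta_{s-1}),\quad s=1,2,\cdots
\label{CHAIN}
\end{equation}
of phases $\theta_s\in\T=\R/\Z$, in which
\begin{itemize}
\item $\eps>0$ is the coupling strength,
\item the phase response curve (PRC) $\Delta$ is non-negative and one-humped (type I),
\item $\delta$ is the pulse that an oscillator sends to its successor,
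\item $\theta_0=f$ is a given periodic forcing, for instance the uniform one, $f(t)=t/\tau$.
\end{itemize}
Mintchev and Young observed numerically that solutions approach a traveling wave (TW) at large times and far from the root \cite{MY09}. Lanford and Mintchev proved stability of such waves under hypotheses that they checked numerically \cite{LM15}. Fernandez and Mintchev then proved wave generation when $\Delta$ and $\delta$ are indicator functions of intervals \cite{FM16}. In the regime they treat, the very first oscillator erases the shape of the forcing. They expected that in general smooth systems \eqref{CHAIN}, a perturbation of the forcing would likewise die out along the chain \cite[Section 2.2]{FM16}. Later results on periodic signals in feed-forward networks concern kicked FitzHugh--Nagumo cells \cite{AM21} and lifts of central pattern generators \cite{SW25}. The stability theorems there deal with perturbations of the initial condition.

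Wave generation involves two limits. As $t\to+\infty$, each oscillator has to lock to its input. As $s\to+\infty$, the locked motions have to become identical. Our question is whether the first property implies the second. {\sl Can a chain in which every oscillator forgets its initial phase remember its forcing at all distances, and if so, which patterns does it display?}

We show that it can, for every $C^2$ one-humped PRC and unimodal pulse shape, provided that the pulse is brief enough and is emitted where $\Delta'<0$. The mechanism is the following. An oscillator that is stimulated while it transmits runs faster, so it sends a shorter pulse. To keep up with the forcing, its successor must receive this pulse at a more responsive phase. This changes the overlap between the next two pulses, and so on. At fixed coupling, the process produces every binary sequence of firing orders and every spatial period (Theorem \ref{PATTERNS}). When the coupling is proportional to the pulse width, it reduces to an explicit interval map (Theorem \ref{LIMIT}), from which we obtain the threshold between wave generation and its failure (Theorem \ref{THRESHOLD}).

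Describing time-periodic states of a one-way lattice by a spatial map is an established idea. Willeboordse and Kaneko used it to exhibit spatial bifurcations and spatial chaos in coupled logistic maps \cite{WK94}. Related phenomena are chaotic sets of waves in chains of bistable maps \cite{F18} and lurching pulses in integrate-and-fire networks with delay \cite{GE99}. In our setting the isolated units are rigid rotations, there is no delay, and each driven site has a single attractor.

Section \ref{S-DEF} gives the assumptions and states the results. Section \ref{S-MAP} constructs the map that sends the pulse of one site to the pulse of the next. Section \ref{S-PAT} studies this map at fixed coupling and section \ref{S-WEAK} at weak coupling. Section \ref{S-CONCL} comments on the scope of the results.

\section{Setting, basic properties, and main results}\label{S-DEF}
Phases are lifted to $\R$ when convenient, and $\|\cdot\|$ is the uniform norm. The following assumptions are in force in all statements.
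\begin{itemize}
\item[(H1)] $\Delta\in C^2(\T)$ is non-negative and $\Delta'$ vanishes at exactly two points.
\item[(H2)] $\delta(\theta)=\psi(\theta/a)$ for $\theta\in[0,1)$, where $a\in(0,1)$ is the pulse width. The shape $\psi\in C^2(\R)$ is unimodal, positive on $(0,1)$, zero elsewhere, and has integral 1.
\item[(H3)] $\Delta'(0)<0$.
\end{itemize}
These imply $\Delta(0)>0$. After rescaling $\eps$, we assume $\Delta(0)=1$ and we set
\[
\kappa=-\Delta'(0),\qquad M=2\|\Delta\|\,\|\psi\|>2,\qquad L=1+\eps M.
\]
An example is $\Delta(\theta)=1-\sin 2\pi\theta$ with $\psi(r)=140\,r^3(1-r)^3$ on $[0,1]$.

A forcing of period $\tau$ is called {\bf admissible} if it is a Lipschitz function $f:\R\to\R$ with
\[
f(0)=0,\qquad f(t+\tau)=f(t)+1,\qquad 1\leq f'\leq L\ \text{a.e.}
\]
Every solution of \eqref{CHAIN} obeys these slope bounds. We parametrize the period by the {\bf detuning} $b>0$, defined by
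\[
\tau=1-a\eps b.
\]
For bounded $\eps$ and $b$, the uniform forcing is admissible when $a$ is small.

\subsection{Basic properties}
{\bf Entrainment.} Equation \eqref{CHAIN} is solved one site at a time, and solutions are unique and global. We say that $f$ {\bf entrains} the chain if there is a solution $\{\Theta_s\}$, with $\Theta_0=f$ and $\Theta_s(t+\tau)=\Theta_s(t)+1$, that has the following property for every $s\geq1$. Whenever the upstream initial phases are such that $\theta_{s-1}-\Theta_{s-1}\to0$ (mod 1) as $t\to+\infty$, all initial phases $\theta_s(0)\in\T$, with at most one exception, give $\theta_s-\Theta_s\to0$ (mod 1).

This is the global stability established in \cite[Section 4.3]{FM16}. It determines the $\Theta_s$ modulo 1. It also implies that, for independent uniformly distributed initial phases, every site converges almost surely.

\medskip\noindent
{\bf Time shifts and waves.} Let $t_s\in\R/\tau\Z$ be the firing time of site $s$, at which $\Theta_s\in\Z$. The {\bf time shift} $\alpha_s$ is the representative of $t_{s-1}-t_s$ in $(-\tau/2,\tau/2]$. It is positive when site $s$ fires ahead of its predecessor.

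An admissible $f$ that entrains the chain is a {\bf stable wave} if $\Theta_s(t)=f(t+\alpha s)$ (mod 1) for some $\alpha$. More generally, following \cite{FM16}, it {\bf generates a wave} if there are a function $f_0$ and a number $\alpha$ such that
\begin{equation}
\lim_{s\to+\infty}\limsup_{t\to+\infty}\ \text{dist}_\T\big(\Theta_s(t),f_0(t+\alpha s)\big)=0.
\label{GENERATE}
\end{equation}
By periodicity, \eqref{GENERATE} implies $\sup_t\text{dist}_\T(\Theta_s(t),\Theta_{s-1}(t+\alpha))\to0$. Taking $t=t_s$ and using that slopes are at least 1, we get $\alpha_s\to\alpha$ (mod $\tau$). Therefore {\sl no wave is generated if the time shifts do not converge modulo $\tau$.}

\medskip\noindent
{\bf Autocorrelation of the pulse.} The function
\[
C(\xi)=\int_\R\psi(r)\psi(r+\xi)\,dr
\]
is $C^2$, even, positive on $(-1,1)$ and zero elsewhere. It is also non-increasing in $|\xi|$. To see this classical fact, write $\psi$ as the integral of the indicators of its superlevel sets. These sets are nested intervals, and the overlap of two nested intervals cannot increase when one of them is shifted further. We put
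\[
\lambda_\ast=1/\|C'\|.
\]

\subsection{Main results}
The first result holds at any coupling strength.
\begin{Thm}
Fix $\eps>0$. There is a non-degenerate interval $B_0$ such that the following holds for all sufficiently small $a$.
\begin{itemize}
\item[{\rm (a)}] For every sequence $\{\omega_s\}_{s\geq2}$ of signs $\pm1$, there is a period $\tau$ for which the uniform forcing entrains the chain and
\begin{equation}
\frac{a}{4L^2}\leq\omega_s\alpha_s\leq aL,\quad\forall s\geq2.
\label{CODE}
\end{equation}
\item[{\rm (b)}] For every $b\in B_0$ and every such sequence, some admissible forcing with detuning $b$ entrains the chain and satisfies \eqref{CODE}.
\item[{\rm (c)}] For every $p\geq2$, there is a non-empty open interval of periods with the following property. For each of them, a non-empty set of admissible forcings, relatively open in the uniform topology, entrains the chain and makes $\{\alpha_s\}$ eventually periodic with least period $p$. This set contains the uniform forcing if $\eps<\eps_0:=\min\{\kappa/2,(\|\Delta\|-1)/M\}$.
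\end{itemize}
\label{PATTERNS}
\end{Thm}
No wave is generated in (c), nor in (a) and (b) when the signs are not eventually constant. One width $a$ serves for all sequences and all $p$.

To find where wave generation breaks down, we let the coupling decrease with the pulse width and we magnify the detunings near 1. Define $\lambda$ and $\mu$ by
\[
\eps=\lambda\kappa a,\qquad \mu=\frac{1-b}{a\kappa}-\int_0^1r\psi(r)\,dr.
\]
\begin{Thm}
Fix $\lambda>0$ and a bounded range of $\mu$. For $a$ sufficiently small, every admissible forcing entrains the chain, and
\[
\frac{\alpha_{s+1}}{a}=\mu-\lambda\,C\Big(\frac{\alpha_s}{a}\Big)+O(a),
\]
uniformly in $s\geq1$, in $\mu$ and in the forcing. For the uniform forcing, $\alpha_1/a=\mu+O(a)$.
\label{LIMIT}
\end{Thm}
The limit map is a contraction exactly when $\lambda<\lambda_\ast$. The chain has the same threshold.
\begin{Thm}
Fix $\lambda>0$.
\begin{itemize}
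\item[{\rm (a)}] Let $\lambda<\lambda_\ast$ and let $B\subset(\min\Delta,\max\Delta)$ be a compact interval. For $a$ sufficiently small and every $b\in B$, there is exactly one stable wave $f_\ast$ with detuning $b$. Every admissible forcing with that detuning satisfies \eqref{GENERATE}, with $f_0$ a time translate of $f_\ast$.
\item[{\rm (b)}] Let $\lambda>\lambda_\ast$. There is a non-empty open interval of $\mu$ on which, for $a$ sufficiently small, there is exactly one stable wave $f_\ast$, and there are arbitrarily small $h>0$ such that the forcing
\[
f_h(t)=(1-h)f_\ast(t)+h\,t/\tau
\]
entrains the chain but generates no wave.
\item[{\rm (c)}] Let $\lambda_\ast<\lambda\leq2\lambda_\ast$ or $\lambda>1/C(0)$. There is a non-empty open interval of $\mu$ on which, for $a$ sufficiently small, the uniform forcing entrains the chain but generates no wave.
\end{itemize}
\label{THRESHOLD}
\end{Thm}
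In \cite{FM16}, a TW is called robust with respect to perturbations of the forcing if each $C^1$-close forcing generates it from a whole neighborhood of initial conditions. Every such neighborhood contains non-exceptional initial conditions, and $f_h\to f_\ast$ in $C^1$ as $h\to0$. We obtain the following.
\begin{Cor}
For $\lambda>\lambda_\ast$ and $a$ sufficiently small, the chain has globally stable TW that are not robust with respect to perturbations of the forcing, even perturbations that preserve the period.
\end{Cor}

\section{Existence and stability of locked solutions}\label{S-MAP}
Fix an upper bound for $\eps$ and a compact interval $J\subset(\min\Delta,\max\Delta)$ with 1 in its interior. From now on $a$ is small. How small, as well as the constants in $O(\cdot)$, may depend on these data, on $\Delta$ and $\psi$, and on $\lambda$ and the range of $\mu$ when these are specified. Neither depends on the site or on the forcing.

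\subsection{The site-to-site map}
Let $\mathcal P$ be the set of Lipschitz functions $\phi$ on $[0,1]$ with $\phi(0)=0$ and $1\leq\phi'\leq L$. It is convex and compact in the uniform norm. Let $Q$ be the compact set of {\bf pulses} $q=\psi\circ\phi$ with $\phi\in\mathcal P$, extended by 0 outside $[0,1]$. Let $m(q)=\int q$ be the area of a pulse. Since $\int\psi(\phi)\phi'=1$, we have
\begin{equation}
1/L\leq m(q)\leq1,\qquad\text{and also}\qquad\|q-\psi\|\leq\eps M\|\psi'\|.
\label{PULSE}
\end{equation}
An admissible $f$ acts only through its pulse $q(r)=\psi(f(ar)/a)$, because $\delta(f(t))=q(t/a)$ on $[0,\tau]$. In the variables $r=t/a$ and $y=\theta_1/a$, the first oscillator solves
\begin{equation}
y'=1+\eps\Delta(ay)q(r).
\label{SCALED}
\end{equation}
The stroboscopic map $F:\theta_1(0)\mapsto\theta_1(\tau)-1$ is the lift of an orientation-preserving circle diffeomorphism. It is given by
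\[
F(x)=x+a\eps\big(H(x,q)-b\big),\qquad H(x,q)=\int_0^1\Delta(ay)q\,dr,
\]
where $y(0)=x/a$.
\begin{Lem}
Let $q\in Q$ and $b/m(q)\in J$. Then $F$ has exactly two fixed points modulo 1. Both are hyperbolic, one attracting and one repelling. The attracting one has a representative $a\xi(q,b)$ that depends continuously on $(q,b)$, lies in a fixed compact subset of $(-1,1)$, and satisfies
\begin{equation}
|\xi|=O\big(1+|m(q)-b|/a\big).
\label{BOUND}
\end{equation}
Moreover, there is a constant $R>0$ such that
\begin{equation}
m(q)-b\geq Ra\ \Longrightarrow\ \xi>L,\qquad m(q)-b\leq-Ra\ \Longrightarrow\ \xi<-L.
\label{SIGN}
\end{equation}
\label{LOCK}
\end{Lem}
\begin{pf}
Write $m=m(q)$. On $[0,1]$ we have $ay=x+O(a)$ and $\partial_x(ay)=1+O(a)$. Hence
\[
H=m\Delta(x)+O(a),\qquad\partial_xH=m\Delta'(x)+O(a).
\]
Take a compact interval $J'\subset(\min\Delta,\max\Delta)$ with $J$ in its interior. By (H1), $\Delta^{-1}(J')$ consists of two arcs, on which $\Delta'$ is bounded away from 0 and has opposite signs. For $a$ small, the equation $H=b$ has exactly one solution in each arc and none elsewhere. As $0<F'=1+a\eps\partial_xH$, the solution in the decreasing arc attracts and the other one repels. Continuity follows from that of $H$ and from uniqueness.

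By (H3), the decreasing arc lifts to a compact subinterval of $(-1,1)$ containing 0. On it, $1-\Delta(x)$ has the sign of $x$ and is comparable to $x$. Both \eqref{BOUND} and \eqref{SIGN} now follow from $1-\Delta(a\xi)=(m-b)/m+O(a)$.
\end{pf}

From here on, $y$ is the solution of \eqref{SCALED} on $\R$ with $y(0)=\xi=\xi(q,b)$. Define $\ell$ and $\hat y\in\mathcal P$ by
\begin{equation}
y(-\ell)=0,\qquad\hat y(r)=y(r-\ell)=r+\eps\int_{-\ell}^{r-\ell}\Delta(ay)q.
\label{HAT}
\end{equation}
Because $1\leq y'\leq L$,
\begin{equation}
\ell\ \text{has the sign of}\ \xi,\quad\text{and}\quad|\xi|/L\leq|\ell|\leq|\xi|.
\label{ELL}
\end{equation}
The periodic solution $\Theta$ issued from $a\xi$ equals $ay(t/a)$ for $t\in[a-\tau,\tau]$. For $a$ small, it is negative at the left end of this interval and larger than $aL$ at the right end. Thus it fires at time $-a\ell$. The function $\Theta(\cdot-a\ell)$, which we call the {\bf response} to $q$, is an admissible forcing with pulse
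\[
\Phi(q):=\psi\circ\hat y\in Q.
\]
All these objects depend continuously on $(q,b)$ in the domain $b/m(q)\in J$. We omit $b$ from the notation when it is fixed.

\subsection{Global stability}
Given an admissible forcing with pulse $q_0$, we write, as long as this makes sense,
\[
q_s=\Phi(q_{s-1}),\qquad\xi_s=\xi(q_{s-1}),\qquad\ell_s=\ell(q_{s-1}).
\]
The next proof adapts the stability argument of \cite{LM15} and \cite[Section 4.3]{FM16}.
\begin{Pro}
If $b/m(q_s)\in J$ for all $s\geq0$, the forcing entrains the chain. Moreover, $\Theta_s(t_s+\cdot)$ is the response to $q_{s-1}$ {\rm (mod 1)}, and $\alpha_s=a\ell_s$ {\rm (mod $\tau$)}.
\label{ENTRAIN}
\end{Pro}
\begin{pf}
Construct the $\Theta_s$ inductively as the attracting periodic solutions. Assume that $\theta_{s-1}-\Theta_{s-1}\to0$ (mod 1), and put the time origin at $t_{s-1}$. The points $x_n=\theta_s(n\tau)\in\T$ satisfy $x_{n+1}=F_n(x_n)$ for some circle diffeomorphisms $F_n$. The inputs $\delta(\theta_{s-1}(n\tau+\cdot))$ converge uniformly on $[0,\tau]$. By continuous dependence for the equation and its variational equation, $F_n$ converges in $C^1$ to the stroboscopic map $F$ of $q_{s-1}$. Let $X$ be the sink of $F$ and $Y$ its source.

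Suppose that $x_n\not\to Y$. Then $x_n$ lies infinitely often in the complement $A$ of some small open arc around $Y$. Since $F$ maps $A$ into its interior, so does $F_n$ for $n$ large, and $x_n$ eventually stays in $A$. For each $k$, the distance from $x_{n+k}$ to $F^k(x_n)$ tends to 0 as $n\to+\infty$. The sets $F^k(A)$ shrink to $X$. Hence $x_n\to X$, and so $\theta_s-\Theta_s\to0$ (mod 1).

Two distinct orbits cannot both converge to $Y$. Indeed, they never merge, and for $n$ large the maps $F_n$ uniformly expand a fixed neighborhood of $Y$.
\end{pf}

\subsection{Overlapping pulses}
The first lemma says that a pulse loses area only when it overlaps the incoming one.
\begin{Lem}
If $\xi\geq1$ or $\xi\leq-L$, then $\Phi(q)=\psi$. In all cases,
\begin{equation}
m(\Phi(q))=1-\eps S(q),\qquad S(q):=\int_0^1\psi(y)\Delta(ay)q\,dr.
\label{AREA}
\end{equation}
\label{RESET}
\end{Lem}
\begin{pf}
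If $\xi\geq1$, then $y$ crosses $[0,1]$ while $r\leq0$. If $\xi\leq-L$, it does so while $r\geq1$. In both cases its slope is 1 during the crossing. For \eqref{AREA}, insert \eqref{SCALED} into $\int_\R\psi(y)y'\,dr=1$.
\end{pf}

The second lemma says that a change of order $a$ in the area moves $\xi$ by an amount of order 1. Let $N(z)=(1-\Delta(az))/(a\kappa)$. On bounded sets, $N(z)=z+O(a)$ and $N'(z)=1+O(a)$. The fixed point equation $H=b$ reads
\begin{equation}
\int_0^1N(y)q\,dr=\frac{m(q)-b}{a\kappa}.
\label{EXACT}
\end{equation}
\begin{Lem}
Assume that $\mu$ is bounded and $\|q-\psi\|=O(a)$. Then $\xi=O(1)$ and
\begin{equation}
\xi(q)=\mu-\frac{\eps}{2}-\frac{1-m(q)}{a\kappa}+O(a).
\label{EXPAND}
\end{equation}
In particular, if $q_{\rm unif}(r)=\psi(r/\tau)$ denotes the pulse of the uniform forcing, then
\begin{equation}
\xi(\psi)=\mu-\frac\eps2+O(a),\qquad\xi(q_{\rm unif})=\xi(\psi)-\frac{\eps}{\kappa}+O(a).
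\label{GAP}
\end{equation}
\label{EXPANSION}
\end{Lem}
\begin{pf}
Both $b$ and $m(q)$ equal $1+O(a)$. So $\xi$ is defined, and it is bounded by \eqref{BOUND}. On $[0,1]$ we then have $y(r)=\xi+r+\eps\int_0^r\psi+O(a)$. The left side of \eqref{EXACT} is therefore $\xi+\int r\psi+\eps/2+O(a)$, which gives \eqref{EXPAND}. Finally, $m(q_{\rm unif})=\tau=1-a\eps+O(a^2)$.
\end{pf}

\section{Generation of patterns: proof of Theorem \ref{PATTERNS}}\label{S-PAT}
In this section $\eps$ is fixed. If $\eps<\eps_0$, then $L<\max\Delta$, and we choose $J$ with $[1,L]$ in its interior. Let
\[
\eta=\min\Big\{\frac12,\frac{\eps}{2\kappa}\Big\},\qquad I_{+1}=[1-\eta,1],\qquad I_{-1}=\Big[-L,-\frac1{4L}\Big].
\]
\begin{Lem}
There is $\gamma>0$, independent of $a$, such that $m(\Phi(q))\leq1-\gamma$ whenever $\xi\in[0,1-\eta]$ or $\xi=-1/(4L)$.
\label{LOSS}
\end{Lem}
\begin{pf}
Write $q=\psi\circ\phi$. In the first case, $y(r)$ and $\phi(r)$ both belong to $[\frac{\eta}{4L},1-\frac\eta2]$ for $r\in[\frac{\eta}{4L},\frac{\eta}{2L}]$. In the second case, they both belong to $[\frac1{4L},\frac34]$ for $r\in[\frac1{2L},\frac3{4L}]$. For these $r$, we have $\Delta(ay)\geq1/2$ when $a$ is small. Since $\psi>0$ on $(0,1)$, this bounds $S(q)$ from below, and \eqref{AREA} applies.
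\end{pf}

We decrease $\gamma$ so that $\gamma\leq\min\{1/2,\eps/2\}$ and $[1-\gamma,1]\subset\text{int}\,J$.

The proof uses nested intervals, as for horseshoes of interval maps. We say that a continuous function {\sl crosses} a compact interval $I$ on a compact interval $U$ if it maps $U$ onto $I$, endpoints to endpoints. A continuous function on an interval whose range contains $I$ crosses $I$ on some subinterval.

A {\bf sweep} is a continuous path $(q,b)$ in $Q\times[1-\gamma/2,+\infty)$, parametrized by a compact interval, such that
\begin{itemize}
\item at one endpoint, called the base, $q=\psi$, $b\in J$ and $\xi(\psi,b)\geq1$,
\item at the other endpoint, $m(q)\leq1-\gamma$.
\end{itemize}
\begin{Lem}
The parameter interval of a sweep has a compact subinterval, starting at the base, on which $m(q)-b\geq-Ra$ and $b/m(q)\in\text{\rm int}\,J$, and at the far end of which $\xi(q,b)<-L$.
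\label{SWEEP}
\end{Lem}
\begin{pf}
At the base, $m(q)-b>-Ra$ by \eqref{SIGN}. At the other endpoint, $m(q)-b\leq-\gamma/2<-Ra$. Move from the base to the first point where $m(q)-b=-Ra$. Along the way, $1-\gamma/2\leq b/m(q)\leq1+RLa$, so $b/m(q)\in\text{int}\,J$. At that point, \eqref{SIGN} gives $\xi<-L$.
\end{pf}
\begin{Cor}
Suppose that $(q_n,b)$ is a sweep along which $b\in J$ and $\xi(\psi,b)\geq1$ everywhere. Then for any signs $\{\omega_s\}_{s>n}$, there is a parameter value at which all the later iterates are defined and $\xi_s\in I_{\omega_s}$ for all $s>n$.
\label{NESTED}
\end{Cor}
\begin{pf}
By Lemma \ref{SWEEP}, there is a subinterval on which $\xi_{n+1}$ is defined and crosses $I_{\omega_{n+1}}$. At one of its endpoints, $\xi_{n+1}\in\{1,-L\}$, so $q_{n+1}=\psi$ by Lemma \ref{RESET}. At the other, $m(q_{n+1})\leq1-\gamma$ by Lemma \ref{LOSS}. Hence $(q_{n+1},b)$ satisfies the hypothesis on this subinterval. Iterating gives nested compact intervals, and any point of their intersection will do.
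\end{pf}

By Proposition \ref{ENTRAIN} and \eqref{ELL}, the conclusion of the Corollary implies entrainment and the bounds \eqref{CODE}. It remains to find initial sweeps.

\medskip\noindent
{\sl Proof of (a).} Take $q_0=q_{\rm unif}$ and use $b$ as the parameter, with $\mu-\eps/2-\eps/\kappa\in[0,2]$. Then $b=1+O(a)$. By \eqref{GAP}, $\xi_1$ crosses $I_{+1}$ on a subinterval, and on that subinterval
\[
\xi(\psi,b)\geq1-\eta+\eps/\kappa-O(a)>1.
\]
By Lemmas \ref{RESET} and \ref{LOSS}, $(q_1,b)$ is a sweep there. Apply Corollary \ref{NESTED} with $n=1$.

\medskip\noindent
{\sl Proof of (b).} Let $B_0=[1-\gamma/2,1-\gamma/4]$ and fix $b\in B_0$. Then $\xi(\psi,b)>1$ by \eqref{SIGN}. For $v\in[1,1/(1-\gamma)]$, consider the forcing equal to $vt$ on $[0,a/v]$ and affine on $[a/v,\tau]$. Its first slope satisfies $v\leq1+2\gamma\leq L$. Its second slope is
\[
1+\frac{a(\eps b-1+1/v)}{\tau-a/v},
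\]
which lies in $[1,L]$ because $1-1/v\leq\gamma\leq\eps b$ and $a$ is small. So this forcing is admissible. Its pulse $q_0(r)=\psi(vr)$ has area $1/v$, and thus defines a sweep with parameter $v$. Apply Corollary \ref{NESTED} with $n=0$ and any $\omega_1$.

\medskip\noindent
{\sl Proof of (c).} Take $q_0=\psi$, which is the pulse of the forcing just defined with $v=1$, and use $b$ as the parameter. By \eqref{GAP}, $\xi_1$ crosses $I_{+1}$ on an interval $U_1$ on which $\mu$ is bounded. Let $b_1$ be the endpoint at which $\xi_1=1$. At $b_1$ we have $q_s=\psi$ and $\xi_s=1$ for all $s$.

Assume that $U_s\subset U_1$ is a compact interval with endpoint $b_1$, that $\xi_1,\cdots,\xi_s\geq1-\eta$ on $U_s$, and that $\xi_s=1-\eta$ at the other endpoint. Then $(q_s,b)$ is a sweep with base $b_1$. On the subinterval given by Lemma \ref{SWEEP}, $\xi_{s+1}$ goes from 1 to a value below $-L$. It remains $O(1)$, by \eqref{BOUND} and $-Ra\leq m(q_s)-b\leq1-b=O(a)$. Stopping when it first equals $1-\eta$ defines $U_{s+1}$. Further on, there is a non-empty open interval $V_{s+1}\subset U_s$ on which $\xi_{s+1}<-L$.

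Let $b\in V_p$. Then $q_p=\psi=q_0$, so $\{\alpha_s\}$ is $p$-periodic. Its least period is $p$, because $\alpha_1,\cdots,\alpha_{p-1}>0>\alpha_p$. The conditions $\xi_p<-L$ and $b/m(q_s)\in\text{int}\,J$ for $s<p$ are open. Hence all nearby admissible forcings also give $q_p=\psi$, and the same time shifts from then on.

Finally, let $\eps<\eps_0$. Then $\Phi$ is defined on all of $Q$ for $b\in U_1$, and $\eta=\eps/(2\kappa)<1/4$. By \eqref{GAP}, $\xi(q_{\rm unif})$ is within $O(a)$ of $[1-3\eta,1-2\eta]$, so it lies in $(0,1-\eta)$. For the uniform forcing and all nearby ones, Lemma \ref{LOSS} and \eqref{SIGN} give $\xi_2<-L$. Thus $q_2=\psi$, and the same periodic sequence follows. \hfill$\Box$

\section{Weak coupling analysis}\label{S-WEAK}
Now $\eps=\lambda\kappa a$ with $\lambda$ fixed. We write
\[
g(\xi)=\mu-\lambda C(\xi),\qquad\sigma=\|g'\|=\lambda/\lambda_\ast.
\]

\subsection{The limit map: proof of Theorem \ref{LIMIT}}
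Let $\mu$ be bounded. By \eqref{PULSE}, Lemma \ref{EXPANSION} applies to every $q\in Q$. So $\Phi$ is defined on all of $Q$, $\xi$ is bounded on $Q$, and every admissible forcing entrains the chain. Since $y(r)=\xi+r+O(a)$, we have $S(q)=C(\xi(q))+O(a)$. Applying \eqref{EXPAND} to $\Phi(q)$ and using \eqref{AREA}, we get
\begin{equation}
\xi(\Phi(q))=g(\xi(q))+O(a).
\label{RECURSION}
\end{equation}
By \eqref{ELL}, $\alpha_s/a=\ell_s=\xi_s+O(a)$. Together with \eqref{GAP}, this proves Theorem \ref{LIMIT}. \hfill$\Box$

\medskip
The error in \eqref{RECURSION} does not decay with $s$. To decide convergence, we have to compare pairs of orbits. For $q,\tilde q\in Q$, write $\xi=\xi(q)$, $\tilde\xi=\xi(\tilde q)$ and
\[
D=\xi-\tilde\xi,\qquad e=\|q-\tilde q\|.
\]
Let $D^+$ and $e^+$ be the same quantities for the pair $\Phi(q),\Phi(\tilde q)$.
\begin{Lem}
For bounded $\mu$, we have $|\ell-\tilde\ell|=O(|D|+e)$ and
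\begin{align}
D&=\frac{m(q)-m(\tilde q)}{a\kappa}+O(a|D|+e),\label{DIFF1}\\
e^+&=O\big(a(|D|+e)\big),\label{DIFF2}\\
D^+&=g(\xi)-g(\tilde\xi)+O(a|D|+e).\label{DIFF3}
\end{align}
\label{PAIRS}
\end{Lem}
\begin{pf}
Gronwall's inequality for \eqref{SCALED} gives
\begin{equation}
y-\tilde y=D+O\big(a(|D|+e)\big)
\label{GRONWALL}
\end{equation}
on $[0,1]$. This extends to $\R$, as $y-\tilde y$ is constant on either side of $[0,1]$. Slopes being at least 1, we obtain $|\ell-\tilde\ell|\leq\|y-\tilde y\|=O(|D|+e)$. The integrals in \eqref{HAT} for $q$ and $\tilde q$ therefore differ by $O(|D|+e)$, which proves \eqref{DIFF2}.

Using \eqref{GRONWALL}, $N'=1+O(a)$ and $m(q)=1+O(a)$, we find
\[
\int_0^1\big(N(y)-N(\tilde y)\big)q+\int_0^1N(\tilde y)(q-\tilde q)=D+O(a|D|+e).
\]
By \eqref{EXACT}, this is \eqref{DIFF1}.

Next, let $W(z)=\psi(z)\Delta(az)$, so that $W'=\psi'+O(a)$. Recall that $\psi'$ is Lipschitz, that $y=r+\xi+O(a)$ and that $\tilde y=r+\tilde\xi+O(a)$. Hence
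\begin{align*}
W(y)-W(\tilde y)&=(y-\tilde y)\Big(\int_0^1\psi'(r+\tilde\xi+uD)\,du+O(a)\Big)\\
&=\psi(r+\xi)-\psi(r+\tilde\xi)+O\big(a(|D|+e)\big).
\end{align*}
Multiply by $q=\psi+O(a)$, integrate, and add $\int W(\tilde y)(q-\tilde q)=O(e)$. This gives
\[
S(q)-S(\tilde q)=C(\xi)-C(\tilde\xi)+O(a|D|+e).
\]
Finally, \eqref{DIFF1} for the image pair and \eqref{AREA} give
\[
D^+=-\lambda\big(S(q)-S(\tilde q)\big)+O(a|D^+|+e^+).
\]
With \eqref{DIFF2}, this shows first that $D^+=O(|D|+e)$, and then \eqref{DIFF3}.
\end{pf}

\subsection{Generation of TW: proof of Theorem \ref{THRESHOLD} (a)}
Choose $J$ with $B\cup\{1\}$ in its interior. Since $m(q)=1+O(a)$, the map $\Phi$ is defined on all of $Q$ for every $b\in B$. Whenever this is so, Proposition \ref{ENTRAIN} shows that the stable waves are exactly the responses to the fixed points of $\Phi$.

If $|b-1|\geq Ra+\eps M$, then $|m(q)-b|\geq Ra$ on $Q$. By \eqref{SIGN} and Lemma \ref{RESET}, $\Phi$ is constant. Otherwise $\mu$ is bounded, and we use the distance
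\[
d(q,\tilde q)=\max\{|D|,e/\sqrt a\}.
\]
It induces the uniform topology because $\xi$ is continuous, so $(Q,d)$ is compact. By \eqref{DIFF2} and \eqref{DIFF3}, $\Phi$ has Lipschitz constant at most $\sigma+O(\sqrt a)<1$ for $d$.

In both cases $\Phi$ has a unique fixed point $q_\ast$. For every $q_0$, we have $q_s\to q_\ast$ and $\ell_s\to\ell(q_\ast)$ at least exponentially fast. Let $f_\ast$ be the response to $q_\ast$ and let $\alpha=a\ell(q_\ast)$. With the lifts $t_s=-a(\ell_1+\cdots+\ell_s)$, the sequence $t_s+\alpha s$ has a limit $t_\infty$. By continuity of the response, $\Theta_s(t_s+\cdot)\to f_\ast$ uniformly (mod 1). Hence \eqref{GENERATE} holds with $f_0=f_\ast(\cdot-t_\infty)$. \hfill$\Box$

\subsection{Failure of generation: proof of Theorem \ref{THRESHOLD} (b) and (c)}
Let $\sigma>1$. We first select the period.
\begin{Lem}
There is $\mu_0$ such that, for $\mu=\mu_0$, the map $g$ has a unique fixed point $z$, and $z<0$ and $g'(z)<-1$. If $\sigma\leq2$, one can also ensure that $g^2(0)<|z|$, and that $|g^n(\mu_0)|<|z|$ for some $n\geq0$.
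\label{CHOICE}
\end{Lem}
\begin{pf}
The set $Z=\{\lambda C'>1\}$ is open, non-empty and contained in $(-1,0)$. Let $z_c=\inf Z$, so that $|g'(\xi)|\leq1$ for $|\xi|\geq|z_c|$. Any $z<0$ is a fixed point for $\mu_0=z+\lambda C(z)$. It is the only one in $(-\infty,0]$, where $g$ is non-increasing.

Take first $z=z_c$. On $[0,|z_c|]$ we have $g\leq z_c$, and beyond $|z_c|$ we have $g'\leq1$. Thus $g(\xi)\leq\xi-|z_c|$ for all $\xi\geq0$. Moreover, $0\leq z_c-g(0)<\sigma|z_c|$, where the inequality is strict because $g'(0)=0$. As $g$ is 1-Lipschitz to the left of $z_c$, we get $g^2(0)<z_c+\sigma|z_c|$. This is at most $|z_c|$ if $\sigma\leq2$.

Now take $z\in Z$ close to $z_c$. Then $g'(z)<-1$ and $g(\xi)\leq\xi-|z_c|/2$ for $\xi\geq0$, so the fixed point is unique. If $\sigma\leq2$, we still have $g^2(0)<|z|$.

Finally, $\mu_0>z$, and $\xi>|z|$ implies $z<g(\xi)\leq\xi-|z_c|/2$. So there is a first $n$ with $g^n(\mu_0)\leq|z|$, and this iterate exceeds $z$. If it equals $|z|$, decrease $z$ slightly within $Z$. Then $|z|$ increases and $\mu_0$ decreases. The iterates up to order $n$ remain positive and do not increase, since $g$ is non-decreasing on $[0,+\infty)$. Thus $|g^n(\mu_0)|<|z|$.
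\end{pf}

Until the last paragraph of this section, $g$ is the map for $\mu_0$, and $o(1)$ stands for terms that vanish uniformly as $(a,\mu)\to(0,\mu_0)$. The required interval of $\mu$ will be a small neighborhood of $\mu_0$. Lemma \ref{PAIRS} is unaffected, and \eqref{RECURSION} becomes
\[
\xi_{s+1}=g(\xi_s)+o(1).
\]
Choose $\nu>0$ small, and put $\rho=|z|-\nu$, so that
\[
g'<-1\ \text{on}\ K:=[z-\nu,z+\nu],\qquad\sigma^2\nu<|z|,\qquad g^2(0)\neq\rho.
\]
If $\sigma\leq2$, we also require $g^2(0)<\rho$ and $|g^n(\mu_0)|<\rho$. Let $I=[-\rho,\rho]$, whose left endpoint is $z+\nu$. Since $g$ is even and non-increasing on $(-\infty,0]$, we have
\begin{equation}
\max_Ig<z-\nu,\qquad g^2(I)=[g^2(\rho),g^2(0)],\qquad-\rho<g^2(\rho)<0.
\label{TRAP}
\end{equation}
If $\xi_s\in I$, the first inequality gives $\xi_s-\xi_{s+1}>2\nu$. Since $\alpha_s=a\xi_s+O(a^2)$, {\sl a forcing for which $\xi_s\in I$ infinitely often generates no wave.}

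\medskip\noindent
{\sl Expansion near $z$.} Call a pair of pulses {\sl transverse} if $D\neq0$ and $e\leq\sqrt a\,|D|$. By \eqref{DIFF2} and \eqref{DIFF3}, there is a constant $\sigma'>1$ such that
\begin{equation}
\text{a transverse pair with $\xi,\tilde\xi\in K$ has a transverse image, and $|D^+|\geq\sigma'|D|$.}
\label{CONE}
\end{equation}

\noindent
{\sl Existence and uniqueness of the stable wave.} The map that sends $\phi$ to the function $\hat y$ associated with $q=\psi\circ\phi$ is a continuous self-map of $\mathcal P$. By Schauder's theorem it has a fixed point $\phi_\ast$, and $q_\ast=\psi\circ\phi_\ast$ is fixed by $\Phi$.

Every fixed point of $\Phi$ has $\xi=z+o(1)$, because $\xi$ is bounded and $z$ is the only fixed point of $g$. For two fixed points, \eqref{DIFF2} gives $e=O(a|D|)$. If they were distinct, they would form a transverse pair with $D^+=D$, contrary to \eqref{CONE}. So there is exactly one stable wave $f_\ast$.

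\medskip\noindent
{\sl The perturbation is transverse.} For $h\in[0,1]$, the forcing $f_h$ is admissible. Its pulse is $q^h=\psi\circ(\phi_\ast+hw)$, where $w(r)=r/\tau-\phi_\ast(r)$. From \eqref{HAT} and $1/\tau=1+O(a\eps)$, we get on $[0,1]$
\[
w'(r)=-\eps\big(\psi(r-z)+o(1)\big),\qquad w(r)=O(a).
\]
Hence $\|q^h-q_\ast\|=O(ha)$. Since $\phi_\ast(r)=r+O(a)$, an integration by parts gives
\[
m(q^h)-m(q_\ast)=h\int_0^1\psi'w+O(ha^2)=h\eps\big(C(z)+o(1)\big).
\]
By \eqref{DIFF1}, $\xi(q^h)-\xi(q_\ast)=h(\lambda C(z)+o(1))$. As $C(z)>0$, the pair $(q^h,q_\ast)$ is transverse for all $h\in(0,1]$.

\medskip\noindent
{\sl End of the proof of (b).} Let $\xi_s(h)$ be the sequence associated with $f_h$. Each term is continuous in $h$, and $\xi_s(0)=\xi(q_\ast)\in\text{int}\,K$. Take any $h_0>0$ so small that $\xi_1(h_0)\in K$. We show that some $h\in(0,h_0]$ generates no wave.

By \eqref{CONE}, there is a first $s$ with $\xi_s(h_0)\notin K$. It satisfies $|\xi_s(h_0)-z|\leq\sigma\nu+o(1)$. If it lies to the right of $K$, it belongs to $I$. If it lies to the left, then
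\[
-\rho<g(z-\nu)-o(1)\leq\xi_{s+1}(h_0)\leq z+\sigma^2\nu+o(1)<0.
\]
In either case the sequence visits $I$. If it returns to $I$ at every second step thereafter, we take $h=h_0$.

Otherwise, by \eqref{TRAP}, there is $k$ with $\xi_{k-2}(h_0)\in I$ and $\xi_k(h_0)>\rho$. Since $g^2(0)\neq\rho$, this forces $g^2(0)>\rho$. Now $\xi_k(0)<0$, so $\xi_k$ crosses $[0,\rho]$ on a compact subinterval of $(0,h_0]$. At its endpoints, $\xi_{k+2}$ takes the values $g^2(0)+o(1)>\rho$ and $g^2(\rho)+o(1)<0$. So $\xi_{k+2}$ crosses $[0,\rho]$ on a smaller interval, and so on. A point $h$ common to these nested intervals satisfies $\xi_{k+2j}(h)\in I$ for all $j\geq0$. This proves (b).

\medskip\noindent
{\sl Proof of (c).} Let $1<\sigma\leq2$. For the uniform forcing, $\xi_1=\mu_0+o(1)$, so $\xi_{n+1}=g^n(\mu_0)+o(1)\in I$. By \eqref{TRAP} and $g^2(0)<\rho$, the map $g^2$ sends $I$ into its interior. Hence $\xi_{n+1+2j}\in I$ for all $j\geq0$, and no wave is generated.

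If instead $\lambda C(0)>1$, take $\mu$ close to 0. By \eqref{GAP}, $\xi(q_{\rm unif})$ and $\xi(\psi)$ are both close to 0. By \eqref{RECURSION}, in both cases the next value of $\xi$ is close to $-\lambda C(0)$, and so it is less than $-L=-1-O(a)$. Lemma \ref{RESET} gives $\Phi^2(q_{\rm unif})=\Phi^2(\psi)=\psi$. Under uniform forcing, $\xi_s$ therefore alternates between values close to 0 and values below $-L$. \hfill$\Box$

\section{Concluding remarks}\label{S-CONCL}
For brief pulses emitted on the decreasing flank of the PRC, entrainment of every site does not imply wave generation. Without the normalization $\Delta(0)=1$, the threshold of Theorem \ref{THRESHOLD} is, to leading order in $a$,
\[
\eps_\ast=\frac{a\,|\Delta'(0)|}{\Delta(0)^2\,\|C'\|}.
\]
The PRC in \cite{FM16} has a vertical decreasing flank, which formally corresponds to $\eps_\ast=\infty$. This agrees with the robustness proved there at all coupling strengths.

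Assumption (H3) cannot be dropped. If $\Delta'(0)\geq0$, the decreasing arc in the proof of Lemma \ref{LOCK} is at a positive distance from 0. For $a$ small, successive pulses then never overlap, and every site emits $\psi$. So the uniform forcing generates a wave for all $b$ in a given compact subset of $(\min\Delta,\max\Delta)$. This case includes theta neurons that emit at the minimum of their PRC.

Under uniform forcing, the failures exhibited here occur for $b=1+O(a)$, a narrow part of the locking range. For other forcing shapes, Theorem \ref{PATTERNS} (b) gives a range of detunings that does not shrink with $a$. We have not treated $\lambda=\lambda_\ast$, nor the uniform forcing for $2\lambda_\ast<\lambda\leq1/C(0)$ when this range is non-empty. Nor have we shown that aperiodic patterns occur for a set of periods of positive Lebesgue measure. The unimodal limit map suggests that they do for suitable $\psi$ and $\lambda$.

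\end{document}
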